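# Prediction in continuously additive models without smoothness of the surface

Claude

*Autonomous unpublished manuscript*

## Summary

In the continuously additive model, a scalar response depends on a random curve through the integral of an unknown surface along the graph of the curve. We ask whether the response can be predicted when the surface is only bounded and measurable. Under that assumption, no additive model with finitely many continuous predictors can be learned uniformly. For continuously differentiable curves with marginal densities, we show that truncated least squares on step functions is uniformly consistent if the slope at a random time, given the time and the level, has no atoms. If the curves are also piecewise analytic, this condition is necessary for the existence of any uniformly consistent predictor. For curves in a Hölder ball of order $\alpha>1$ whose level and slope have a bounded joint density, the minimax squared prediction error over all such laws is of order $n^{-(\alpha-1)/(3\alpha-2)}$, provided the two bounds are not too small. The rate is attained by a recursive predictor built from the differences of slope at points where curves cross.

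*Some key words:* Additive model; Crossing; Functional regression; Minimax rate; Occupation measure; Velocity averaging.

## 1. Introduction

Müller et al. (2013) obtained the continuously additive model as a limit of additive models on increasingly dense time grids; see also McLean et al. (2014). To cope with a continuum of predictors they invoked two kinds of regularity, that of the predictor curves and that of the additive surface. Their error bounds rest on the second, as the surface is taken to be Lipschitz and is approximated uniformly by step functions. Wang & Ruppert (2015) derived minimax prediction rates for surfaces in a reproducing kernel Hilbert space, assuming a rate of decay for the eigenvalues of an associated operator. Reimherr et al. (2018) extended this theory to functional responses.

It does not seem to have been asked whether regularity of the curves could be enough on its own. The derivation of the model suggests that it could not. Rates for additive models come from the smoothness of the components (Stone, 1985), and with bounded measurable components uniform consistency fails on every finite grid.

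We show that the limit behaves differently from all of the models that approach it. A surface can oscillate rapidly and remain constant along one family of curves, but a curve that cuts across the family averages the oscillation away. Theorem 1 gives a sufficient condition and a necessary condition for this effect to yield uniform consistency, and shows that they coincide for continuously differentiable, piecewise analytic curves with marginal densities. Theorems 2 and 3 give the minimax rate for Hölder curves with a bounded joint density of level and slope. The smoothness index in this rate is that of the curves. No condition is placed on covariance eigenvalues or on joint distributions at different times.

The closest ideas come from analysis. Integration along lines gains half a derivative (Natterer, 1986), a fact that underlies rates in tomography (Johnstone & Silverman, 1990). The averaging lemmas of kinetic theory derive compactness from a spread of velocities (Golse et al., 1988), also in the presence of a force (DiPerna & Lions, 1989), and our sufficient condition is of their type. Measuring the overlap of two tubes by the reciprocal of their angle is the argument of Córdoba (1977). Our contributions are the converse, a predictor that needs no knowledge of the law of the curves, and the sharp rate for every $\alpha>1$.

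## 2. Continuously additive modelling with measurable surfaces

Let $X$ be a random element of $C^1[0,1]$ with law $P$. The data are independent copies $(X_i,Y_i)$ $(i=1,\ldots,n)$ of $(X,Y)$, where

$$
Y=\theta_g(X)+\varepsilon,\qquad \theta_g(x)=\int_0^1 g\{t,x(t)\}\,dt. \tag{1}
$$

The surface $g$ belongs to the class $\mathcal G$ of all Borel functions from $[0,1]\times\mathbb R$ to $[-1,1]$. The error is independent of $X$ and distributed as $N(0,\sigma^2)$ with $\sigma>0$. Our upper bounds use only $E(\varepsilon\mid X)=0$ and $\operatorname{var}(\varepsilon\mid X)\le\sigma^2$.

The target is the functional $\theta_g$, not the surface. We therefore absorb the intercept into $g$ and need no identifiability constraint. Writing $\|\cdot\|$ for the norm of $L^2(P)$, define

$$
R_n(\hat\theta,P)=\sup_{g\in\mathcal G}E\|\hat\theta-\theta_g\|^2,\qquad R_n(P)=\inf_{\hat\theta}R_n(\hat\theta,P).
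$$

The infimum includes predictors that know $P$.

For comparison, replace the integral in (1) by $m^{-1}\sum_{j=1}^m g\{t_j,x(t_j)\}$. This model contains every measurable function of $x(t_1)$ bounded by $1/m$. If $X(t_1)$ has a density, Lemma 1 in the Appendix, applied to signs on a fine partition of its range, shows that the minimax risk exceeds $1/(6m^2)$ for every $n$.

## 3. Prediction from bins and from crossings

Our first predictor is the unpenalized version of that of Müller et al. (2013). Map the level axis onto $(0,1)$ by a fixed increasing homeomorphism, and divide the resulting square into $p\times q$ equal bins. Regress $Y_i$ by least squares on the times that $X_i$ spends in the bins, using a generalized inverse. Let $\tilde\theta_{p,q}$ be the fitted functional, truncated to $[-1,1]$.

The second predictor uses no bins. The functional $\theta_g(x)$ pairs $g$ with the occupation measure of the graph of $x$. Formally, the inner product of the occupation measures of $x$ and $y$ is the sum of $1/|x'(t)-y'(t)|$ over the times at which the curves meet. This is infinite for $x=y$, so it is not a reproducing kernel. We discard the nearly tangential meetings by setting, for $0<\delta\le1$,

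$$
k_\delta(x,y)=\sum_{t:\,x(t)=y(t)}\omega_\delta\{x'(t)-y'(t)\},\qquad
\omega_\delta(v)=\min\left\{\frac1{|v|},\left(\frac1\delta-\frac1{|v|}\right)_+\right\}, \tag{2}
$$

with $\omega_\delta(0)=0$. The weight vanishes for $|v|\le\delta$ and equals $1/|v|$ for $|v|\ge2\delta$. Starting from $\hat\theta_0=0$, make one pass through the data:

$$
\hat\theta_i(x)=\hat\theta_{i-1}(x)+\frac{Y_i-\hat\theta_{i-1}(X_i)}{n\delta}\,k_\delta(X_i,x)\qquad(i=1,\ldots,n). \tag{3}
$$

We call $\hat\theta_n$ the crossing predictor. The recursion has the form of kernel stochastic gradient descent (Ying & Pontil, 2008; Dieuleveut & Bach, 2016). Since $k_\delta$ vanishes on the diagonal and is not positive definite, we analyse it directly.

## 4. Asymptotic properties

Let $T$ be uniform on $[0,1]$ and independent of $X$. Then $W=\{T,X(T)\}$ is a single measurement at a random time.

*Property* 1. For every $t\in[0,1]$, $X(t)$ has a density.

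**Theorem 1.** *Assume Property 1, and consider the following statements.*

(a) *The conditional law of $X'(T)$ given $W$ almost surely has no atoms.*

(b) *$R_n(\tilde\theta_{p,q},P)\to0$ whenever $p,q\to\infty$ and $pq\log n/n\to0$.*

(c) *$R_n(P)\to0$.*

(d) *For each $s\in[0,1]$, the conditional law of $X(s)$ given $W$ almost surely has no atoms.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *If almost every path is real analytic outside a finite set of times, which may depend on the path, then all four statements are equivalent.*

The equivalence covers polynomials, trigonometric polynomials and continuously differentiable splines. For such curves, under Property 1, the only obstacle to uniform consistency is that one measurement may allow the value at another time to be guessed exactly, with positive probability.

Rates require quantitative assumptions. For $\alpha>1$ let $r=\lceil\alpha\rceil-1$. Let $\|x\|_\alpha$ be the largest of $\|x\|_\infty,\ldots,\|x^{(r)}\|_\infty$ and the Hölder constant of order $\alpha-r$ of $x^{(r)}$.

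*Property* 2. Almost surely, $\|X\|_\alpha\le L$.

*Property* 3. For every $t\in[0,1]$, the pair $\{X(t),X'(t)\}$ has a density bounded by $M$.

Let $\mathcal P_\alpha$ be the class of laws with Properties 2 and 3. Let $\mathcal P_{\alpha,d}$ consist of those members carried by a set of curves any two of which meet with unequal slopes at most $d$ times. Below, $n$ is sufficiently large, and the positive constants $c$ and $C$ depend only on $\alpha,L,M,\sigma,d$ and the constants implicit in the hypotheses.

**Theorem 2.** (i) *If $\delta\asymp n^{-(\alpha-1)/(3\alpha-2)}$, then*

$$
\sup_{P\in\mathcal P_\alpha}R_n(\hat\theta_n,P)\le Cn^{-(\alpha-1)/(3\alpha-2)}.
$$

(ii) *If $\delta\asymp(\log n/n)^{1/3}$, then $\sup_{P\in\mathcal P_{\alpha,d}}R_n(\hat\theta_n,P)\le C(\log n/n)^{1/3}$.*

**Theorem 3.** *Let $L\ge3$ and $M\ge2$.*

(i) *We have*

$$
\sup_{P\in\mathcal P_\alpha}R_n(P)\ge cn^{-(\alpha-1)/(3\alpha-2)}.
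$$

*There is also one law $P^*\in\mathcal P_\alpha$, not depending on $n$, with $R_n(P^*)\ge cn^{-(\alpha-1)/(3\alpha-2)}(\log n)^{-2}$.*

(ii) *If $d\ge3$, then $\sup_{P\in\mathcal P_{\alpha,d}}R_n(P)\ge c(n\log n)^{-1/3}$.*

The bounds over $\mathcal P_\alpha$ match, and knowledge of $P$ does not improve the worst-case rate. The rate is $n^{-1/4}$ for $\alpha=2$. Its exponent tends to $0$ as $\alpha\downarrow1$ and to $1/3$ as $\alpha\to\infty$. Over $\mathcal P_{\alpha,d}$ the exponent is $1/3$, but we have not determined the logarithmic factor.

Smoothness of the curves enters by limiting how often they can cross. Two curves can meet with a difference of slopes above $\delta$ at most $C\delta^{-1/(\alpha-1)}$ times. This leads to a variance of order $\delta^{-2-1/(\alpha-1)}/n$, against a squared bias of order $\delta$.

Since $g$ may be discontinuous everywhere, one might expect these results to depend on exact observation of entire curves. The next theorem shows that sufficiently accurate reconstructions will do.

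**Theorem 4.** *Let $\Psi$ be a Borel map into $C^1[0,1]$ such that $\|\Psi x-x\|_\infty\le\epsilon_0$ and $\|(\Psi x)'-x'\|_\infty\le\epsilon_1$ whenever $\|x\|_\alpha\le L$. Put $\beta=\min(\alpha-1,1)$, and suppose that*

$$
\epsilon_1+(\epsilon_0/\delta)^\beta=O(\delta/\log n).
$$

*Then Theorem 2 remains true when $k_\delta(x,y)$ in (3) is replaced by $k_\delta(\Psi x,\Psi y)$.*

The resulting predictor uses only reconstructed curves, for both training and prediction. For $\alpha=2$, cubic Hermite interpolation of $m$ equally spaced noiseless values, with difference quotients as slopes, gives $\epsilon_0=O(m^{-2})$ and $\epsilon_1=O(m^{-1})$. Hence $m\ge n^{1/4}\log n$ values per curve suffice for the rate $n^{-1/4}$.

## 5. Examples

*Example* 1. Let $X(t)=U+Vt$, where $U$ has a density and is independent of $V$. Then $R_n(P)\to0$ if and only if $V$ has no atoms. Indeed, the conditional law of $V$ given $W$ is absolutely continuous with respect to its marginal law, while an atom at $v$ gives $X(s)=X(T)+v(s-T)$ with positive probability. In particular, crossing in finitely many directions is not enough.

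*Example* 2. Under Property 1, statement (a) holds whenever $\{X(t),X'(t)\}$ has a density for almost every $t$. This includes Gaussian processes with $C^1$ paths for which the pair is nondegenerate. It also includes the simulation design of Müller et al. (2013), which after rescaling time is $\sin(2\pi t+U_1)+\sin(4\pi t+U_2)$ with independent uniform phases. There the pair is an analytic function of the phases whose Jacobian does not vanish identically.

*Example* 3. Suppose that over some range of ages every child follows a fixed percentile curve, so that $X(t)=Q(t,U)$ with $Q$ strictly increasing in $U$. Then (d) fails. Under Property 1 no predictor is uniformly consistent over $\mathcal G$, however varied the curves are at other ages.

*Example* 4. Let $X(t)=\sum_{k=0}^d\xi_kt^k$ with $d\ge1$ and bounded coefficients, and let $(\xi_0,\xi_1)$ have a uniformly bounded density given the others. The map from $(\xi_0,\xi_1)$ to $\{X(t),X'(t)\}$ has unit Jacobian. Thus $P\in\mathcal P_{\alpha,d}$ for suitable $L$ and $M$, and Theorem 2(ii) applies.

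## Appendix

### A testing bound

The following is a form of Assouad's lemma. We write $\operatorname{ave}$ for the average over all sign vectors $\zeta$.

**Lemma 1.** *Let $\theta_\zeta$, $\zeta\in\{-1,1\}^{\mathcal I}$, be regression functionals, with $\mathcal I$ finite, and let $A_i$ $(i\in\mathcal I)$ be disjoint Borel sets of curves. Let $D_{i,\zeta}$ be the change in $\theta_\zeta$ when $\zeta_i$ is switched from $-1$ to $1$. Let $\mathcal I_0$ be the set of $i$ such that $n\|D_{i,\zeta}\|^2\le2\sigma^2$ for all $\zeta$. Then every predictor satisfies*

$$
\operatorname{ave}E_\zeta\|\hat\theta-\theta_\zeta\|^2\ge\frac1{22}\sum_{i\in\mathcal I_0}\int_{A_i}\operatorname{ave}D_{i,\zeta}^2\,dP.
$$

*Proof.* Fix $i\in\mathcal I_0$ and the other signs. The two laws $Q_\pm$ of the data have Kullback–Leibler divergence $n\|D_{i,\zeta}\|^2/(2\sigma^2)\le1$. Hence $\int\min(dQ_+,dQ_-)\ge1/(2e)$ (Tsybakov, 2009, Lemma 2.6). As $(a-u)^2+(a-v)^2\ge(u-v)^2/2$, the mean of the two risks at a curve $x$ is at least $D_{i,\zeta}(x)^2/(8e)$. Integrate over $A_i$, average over the other signs and sum over $i$. □

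### Proof of Theorem 1

Let $\mu$ be the law of $W$ and $f$ its density, which exists by Property 1. Let $X^*$ be a conditionally independent copy of $X$ given $W$. Then $(T,X^*)$ has the law of $(T,X)$, and $X^*(T)=X(T)$. Statement (a) says that $X'(T)\ne X^{*\prime}(T)$ almost surely. Statement (d) says that, for each $s$, $X(s)\ne X^*(s)$ almost surely.

*Proof that* (a) *implies* (b). We first show that the law of $(X,X^*)$ is absolutely continuous with respect to $P\otimes P$.

For a Borel set $A$ of curves, let $f_A$ be the density of $\operatorname{pr}(W\in\cdot\,,X\in A)$. Suppose that $|x'-y'|\ge u>0$ on an interval $I$ for all $x\in A$ and $y\in B$. Then $x-y$ is monotone on $I$ and spends time at most $2h/u$ in $[-h,h]$. Lebesgue's differentiation theorem in the level variable and Fatou's lemma give

$$
\int_{I\times\mathbb R}f_Af_B\le\liminf_{h\downarrow0}\int_A\int_B\frac{\operatorname{Leb}\{t\in I:|x(t)-y(t)|\le h\}}{2h}\,dP(y)\,dP(x)\le\frac{P(A)P(B)}u .
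$$

Consequently

$$
\operatorname{pr}\{T\in I,\ f(W)\ge u,\ X\in A,\ X^*\in B\}=\int_{(I\times\mathbb R)\cap\{f\ge u\}}\frac{f_Af_B}{f}\le\frac{P(A)P(B)}{u^2}.
$$

The same holds for all Borel subsets of $A$ and $B$. By the monotone class theorem, the law of $(X,X^*)$ restricted to this event is at most $u^{-2}P\otimes P$.

The set $\{(t,x,y):x'(t)\ne y'(t)\}$ is open in the separable space $[0,1]\times C^1\times C^1$, and $f(W)>0$ almost surely. Under (a), countably many such events therefore cover a set of probability one. Hence $(X,X^*)$ has a density $\kappa\in L^1(P\otimes P)$.

Next, the set $\mathcal H=\{E\{w(X)\mid W\}:|w|\le1\}$ is compact in $L^2(\mu)$. Indeed, any sequence with $|w_j|\le1$ has a subsequence converging weak-star to some $w$ with $|w|\le1$. Along it, with $v_j=w_j-w$,

$$
E\big([E\{v_j(X)\mid W\}]^2\big)=\iint\kappa(x,y)v_j(x)v_j(y)\,dP(x)\,dP(y)\to0,
$$

because $\kappa$ is an $L^1$ limit of finite sums of products.

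Let $\Pi$ denote averaging over the bins with respect to $\mu$. These orthogonal projections converge strongly to the identity as $p,q\to\infty$, as one checks on continuous functions of compact support. The convergence is therefore uniform on $\mathcal H$. For $g\in\mathcal G$,

$$
E|\theta_g(X)-\theta_{\Pi g}(X)|=\sup_{\psi\in\mathcal H}\int(g-\Pi g)\psi\,d\mu\le\sup_{\psi\in\mathcal H}\|\psi-\Pi\psi\|_{L^2(\mu)}\to0.
$$

Since $|\theta_g-\theta_{\Pi g}|\le2$, we obtain $\sup_g\|\theta_g-\theta_{\Pi g}\|\to0$.

Finally we use Theorem 11.3 of Györfi et al. (2002). For a regression function bounded by one, it bounds the risk of truncated least squares over a linear space of dimension $N$ by a universal multiple of $\max(\sigma^2,1)N(1+\log n)/n$, plus eight times the squared distance from the regression function to the space. It applies to curves through a Borel isomorphism of $C^1[0,1]$ with $\mathbb R$. Here $N\le pq$ and the space contains $\theta_{\Pi g}$. This proves (b), which clearly implies (c).

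*Proof that* (c) *implies* (d). Suppose that (d) fails at $s$. Every atom of a distribution is a quantile of some rational order. Some conditional quantile function $\Gamma$ therefore satisfies $\operatorname{pr}\{X(s)=\Gamma(W)\}>0$. Put

$$
\tau(x)=\operatorname{Leb}[t:\Gamma\{t,x(t)\}=x(s)],
$$

so that $\|\tau\|>0$.

Partition $\mathbb R$ into intervals $C_1,\ldots,C_N$ such that each $A_i=\{x:x(s)\in C_i\}$ has probability $1/N$. The surfaces $g_\zeta=\sum_i\zeta_i1_{\{\Gamma\in C_i\}}$ belong to $\mathcal G$. They give $D_{i,\zeta}=2\tau_i$, where $\tau_i(x)=\operatorname{Leb}[t:\Gamma\{t,x(t)\}\in C_i]$.

As $\sum_i\tau_i^2\le1$, at most $2n/\sigma^2$ indices lie outside $\mathcal I_0$. Also $\tau_i\ge\tau$ on $A_i$. Lemma 1 yields

$$
R_n(P)\ge\frac2{11}\left(\|\tau\|^2-\frac{2n}{\sigma^2N}\right).
$$

Letting $N\to\infty$ gives a positive lower bound that does not depend on $n$.

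*Proof that* (d) *implies* (a) *for piecewise analytic paths.* This step alone uses a theorem from geometric measure theory. Let $\nu$ be a finite Borel measure on a Carnot group $G$, and call a Lipschitz image of a compact subset of $\mathbb R$ a fragment. The decomposability bundle $V(\nu,\cdot)$ is the $\nu$-almost everywhere smallest Borel field of homogeneous subgroups with the following property. Whenever an integral of length measures of fragments is absolutely continuous with respect to $\nu$, almost every fragment has its horizontal tangent in $V(\nu,z)$ at almost all of its points $z$. De Philippis et al. (2025, Theorems 1.1 and 1.2 for real-valued maps) prove that

$$
V(\nu,z)=G\ \text{ for $\nu$-almost every }z\quad\Longrightarrow\quad\nu\ll\text{Haar measure}. \tag{A1}
$$

For $k\ge1$ take $G=\mathbb R^{k+2}$, with coordinates $(t,u_0,\ldots,u_k)$ and horizontal fields

$$
e_1=\partial_t+\sum_{j<k}u_{j+1}\partial_{u_j},\qquad e_2=\partial_{u_k}.
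$$

This jet space is a Carnot group whose Haar measure is Lebesgue measure (Warhurst, 2005). The lift $t\mapsto\{t,x(t),\ldots,x^{(k)}(t)\}$ of a $C^{k+1}$ curve is horizontal, with tangent $e_1+x^{(k+1)}(t)e_2$.

Almost surely both $X$ and $X^*$ are analytic near $T$. Let $J_k$ and $J_k^*$ be their lifts at $T$. Let $E_k\subset G$ be the set where the conditional law of $X^{(k+1)}(T)$ given $J_k$ is not a point mass. We claim that the law of $J_k$, restricted to $E_k$, is absolutely continuous.

Otherwise there is a compact Lebesgue-null set $F\subset E_k$ such that $\nu=\operatorname{pr}(J_k\in\cdot\cap F)$ is not zero. Fix a closed interval $I$ with rational endpoints and an integer $b$. Let $A$ be the set of curves whose $C^{k+1}(I)$ norm is at most $b$. For $x\in A$, the part of the lift over $I$ that lies in $F$ is a fragment, with length element comparable to $dt$. The integral of these length measures over $A$ is absolutely continuous with respect to $\nu$.

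Taking the union over $I$ and $b$, we find that $e_1+X^{(k+1)}(T)e_2\in V(\nu,J_k)$ almost surely on $\{J_k\in F\}$. Since $F\subset E_k$, conditioning on $J_k$ shows that, for $\nu$-almost every $z$, the subgroup $V(\nu,z)$ contains $e_1+ae_2$ for two values of $a$. These generate $G$. By (A1), $\nu$ is absolutely continuous, a contradiction that proves the claim.

By the claim, the conditional law of $J_k$ given $W$, restricted to $E_k$, has a density on the fibre $\mathbb R^k$. Thus $\operatorname{pr}(J_k=J_k^*\in E_k)=0$. Outside $E_k$ the next derivative is almost surely a function of the lift, and it is the same function for $X$ and $X^*$. So $J_k=J_k^*$ almost surely implies $J_{k+1}=J_{k+1}^*$.

If (a) fails, then $J_1=J_1^*$ with positive probability. On that event all derivatives agree at $T$, and the two curves coincide near $T$. Hence $\operatorname{pr}\{X(s)=X^*(s)\}>0$ for some rational $s$, and (d) fails. □

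### Crossing estimates

Let $P\in\mathcal P_\alpha$ and $\gamma=1/(\alpha-1)$. For curves with $\|x\|_\alpha,\|y\|_\alpha\le L$, write $\Delta=x-y$ and

$$
s_j(x,y)=\sum_{t:\,\Delta(t)=0,\ |\Delta'(t)|\ge\delta/2}|\Delta'(t)|^{-j}\qquad(j=1,2).
$$

Then $0\le k_\delta\le s_1$.

**Lemma 2.** *For $0<u\le2L$ and any $a$, there are at most $Cu^{-\gamma}$ times at which $\Delta=a$ and $|\Delta'|\ge u$. Moreover, uniformly in $x$,*

$$
E\{s_2(x,X)\}\le C\log(2/\delta),\qquad E\{s_1(x,X)^2\}\le C\delta^{-\gamma}.
$$

*If $x$ and $X$ almost surely meet with unequal slopes at most $d$ times, then $E\{s_1(x,X)^2\}\le C\log(2/\delta)$.*

*Proof.* Suppose that an interval of length $\ell$ contains $r+1$ solutions of $\Delta=a$. By Rolle's theorem, each of $\Delta',\ldots,\Delta^{(r)}$ has a zero in it. Then $|\Delta^{(r)}|\le2L\ell^{\alpha-r}$ on the interval, and repeated integration gives $|\Delta'|\le2L\ell^{\alpha-1}$. An interval of length $\{u/(4L)\}^\gamma$ therefore contains at most $r$ solutions with $|\Delta'|\ge u$. This proves the first assertion.

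Let $N_u$ count the zeros of $\Delta=x-X$ with $u\le|\Delta'|<2u$. As in the upper bound in Rice's formula (Azaïs & Wschebor, 2009), Fatou's lemma and Property 3 give

$$
E(N_u)\le\liminf_{h\downarrow0}\frac1h\int_0^1E\big\{|\Delta'(t)|1_{\{|\Delta(t)|\le h,\ |\Delta'(t)|\le2u\}}\big\}\,dt\le8Mu^2.
$$

With the first assertion, this yields $E(N_u^2)\le Cu^{2-\gamma}$.

Let $u$ range over those of $\delta/2,\delta,2\delta,\ldots$ that do not exceed $2L$. Then $s_j\le\sum_uu^{-j}N_u$. Taking expectations bounds $E(s_2)$, and Minkowski's inequality gives $\{E(s_1^2)\}^{1/2}\le C\sum_uu^{-\gamma/2}\le C\delta^{-\gamma/2}$. The last assertion follows from $s_1^2\le ds_2$. □

The density of $X(t)$ is at most $2LM$. Hence $Sg=\theta_g$ defines an operator from $L^2([0,1]\times\mathbb R)$ to $L^2(P)$ with $\|S\|^2\le2LM$. We shall use Schur's test: the norm of a symmetric integral operator is at most the supremum of its absolute row integrals.

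**Lemma 3.** *The operator $K_\delta$ on $L^2(P)$ with kernel $k_\delta$ satisfies $\|K_\delta-SS^*\|\le4M\delta$.*

*Proof.* For almost every $t$, $(S^*w)(t,\cdot)$ is the density of the signed measure $E\{w(X)1_{\{X(t)\in\cdot\}}\}$. Let $\phi_h=(2h)^{-1}1_{[-h,h]}$. Convolution with $\phi_h$ in the level variable converges strongly to the identity, so

$$
\langle w,SS^*w\rangle=\lim_{h\downarrow0}\iint w(x)w(y)\int_0^1\phi_h\{\Delta(t)\}\,dt\,dP(x)\,dP(y).
$$

Split the inner integral with the weights $\chi(\Delta')$ and $1-\chi(\Delta')$, where $\chi(v)=|v|\omega_\delta(v)\in[0,1]$. By the area formula, the first part equals

$$
\int\phi_h(a)\sum_{t:\,\Delta(t)=a}\omega_\delta\{\Delta'(t)\}\,da.
$$

By Lemma 2 this is at most $C\delta^{-1-\gamma}$. For almost every pair of curves, $\Delta(0)$ and $\Delta(1)$ are nonzero. The zeros of $\Delta$ in the compact set $\{|\Delta'|\ge\delta\}$ are then finite in number, simple and interior to $[0,1]$, so the sum is continuous at $a=0$. By dominated convergence, the first part contributes $\langle w,K_\delta w\rangle$ in the limit.

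The second part is a nonnegative symmetric kernel with row integrals at most

$$
\frac1{2h}\int_0^1\operatorname{pr}\{|X(t)-x(t)|\le h,\ |X'(t)-x'(t)|\le2\delta\}\,dt\le4M\delta.
$$

By Schur's test, it contributes at most $4M\delta\|w\|^2$ in absolute value. □

### Proofs of Theorems 2–4

*Proof of Theorem* 2. We analyse (3) for any bounded symmetric kernel $k$ whose operator $K$ satisfies

$$
\|K-SS^*\|\le c_0\delta,\qquad\operatorname*{ess\,sup}_x\|k(x,\cdot)\|^2\le B. \tag{A2}
$$

By Lemmas 2 and 3, $k_\delta$ qualifies with $c_0=4M$, and with $B=C\delta^{-\gamma}$ in case (i) or $B=C\log(2/\delta)$ in case (ii). Since $3+\gamma=(3\alpha-2)/(\alpha-1)$, in both cases $B/(n\delta^2)\le C\delta$.

Put $\eta=1/(n\delta)$, $Q=I-\eta K$ and $z_i=\hat\theta_i-\theta_g$. For large $n$ the spectrum of $\eta K$ lies in $[-c_0/n,1]$. Thus $\|Q^i\|\le e^{c_0}$ for $i\le n$. The recursion reads

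$$
z_i=Qz_{i-1}+\eta\xi_i,\qquad\xi_i=\{\varepsilon_i-z_{i-1}(X_i)\}k(X_i,\cdot)+Kz_{i-1}.
$$

The $\xi_i$ are martingale differences in $L^2(P)$, and $E\|\xi_i\|^2\le B(\sigma^2+E\|z_{i-1}\|^2)$. Let $v=\max_{i\le n}E\|z_i\|^2$, which is finite. Orthogonality of the differences gives

$$
E\|z_i\|^2\le\|Q^i\theta_g\|^2+\frac{e^{2c_0}B}{n\delta^2}(\sigma^2+v)\qquad(i\le n). \tag{A3}
$$

Hence $v\le e^{2c_0}+C\delta(\sigma^2+v)$, and so $v\le C$ for large $n$. The second term of (A3) is therefore at most $C\delta$.

For the first term we may set $g=0$ at levels outside $[-L,L]$, so that its squared $L^2$ norm is at most $2L$. By (A2) and the spectral theorem,

$$
\|Q^nS\|^2=\|Q^nSS^*Q^n\|\le c_0e^{2c_0}\delta+\sup_{-c_0\delta\le\lambda\le1/\eta}|\lambda|(1-\eta\lambda)^{2n}\le C\delta,
$$

where we used $(1-\eta\lambda)^{2n}\le e^{-2\lambda/\delta}$. Thus $E\|z_n\|^2\le C\delta$. □

*Proof of Theorem* 3. We use curves that follow finitely many directions, with a small oscillation that gives their slopes a bounded density.

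Let $J\ge4$ be a power of two and $\delta=1/J$. Put $\ell=\delta^\gamma$ in case (i) and $\ell=1$ in case (ii), and let $h=\delta\ell$. Let $P_J$ be the law of

$$
X(t)=U+Vt+h\{\xi_1\cos(t/\ell)+\xi_2\sin(t/\ell)\}. \tag{A4}
$$

Here $U$, $V$ and $(\xi_1,\xi_2)$ are independent and uniform on $[0,1]$, on $\{\delta,2\delta,\ldots,1\}$ and on the unit disc, respectively.

Since $h\ell^{-\alpha}\le1$, we have $\|X\|_\alpha\le3$. Given $V$, the variable $\{X'(t)-V\}/\delta$ has the semicircle density on $(-1,1)$, which is at most $2/\pi$. The density of $X'(t)$ is therefore at most $4/\pi$. Given $(V,\xi_1,\xi_2)$, the density of $X(t)$ is at most one. Hence $P_J\in\mathcal P_\alpha$.

In case (ii), Rolle's theorem shows that a nonzero combination of $1,t,\cos t,\sin t$ has at most three zeros in $[0,1]$. Hence $P_J\in\mathcal P_{\alpha,3}$.

Let $N=\lfloor1/(4h)\rfloor$ and $b=1/N$, so that $4h\le b\le8h$. For $j\le J$ and $k\le N$, define

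$$
I_k=[(k-1)b,kb),\qquad F_{jk}=\{(t,y):y-j\delta t\in I_k\},\qquad g_\zeta=\sin\Big(\delta^{1/2}\sum_{j,k}\zeta_{jk}1_{F_{jk}}\Big).
$$

Each $g_\zeta$ belongs to $\mathcal G$. Let $A_{jk}$ be the set of curves (A4) with $V=j\delta$ and $U$ in the open middle half of $I_k$. These sets are disjoint and have total probability $1/2$. The graph of each curve in $A_{jk}$ lies in the strip $F_{jk}$.

Let $H$ be the argument of the sine with the term $(j,k)$ removed. Then

$$
D_{jk,\zeta}(x)=2\sin(\delta^{1/2})\int_0^1(1_{F_{jk}}\cos H)\{t,x(t)\}\,dt. \tag{A5}
$$

Each point lies in at most $J$ strips. So $\operatorname{ave}H^2\le1$ and $\operatorname{ave}\cos H\ge1/2$. By Jensen's inequality,

$$
\operatorname{ave}D_{jk,\zeta}(x)^2\ge\sin^2(\delta^{1/2})\ge\delta/4\qquad(x\in A_{jk}). \tag{A6}
$$

To bound $\|D_{jk,\zeta}\|$, split the time that $X$ spends in $F_{jk}$ as $\tau_0+\tau_1$, according as $|X'(t)-j\delta|<\delta/2$ or not. Property 3 gives $E(\tau_0^2)\le E(\tau_0)\le Mb\delta$. With $l_a(t)=a+j\delta t$, the area formula gives

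$$
\tau_1=\int_{I_k}s_1(l_a,X)\,da.
$$

By the Cauchy–Schwarz inequality and Lemma 2, $E(\tau_1^2)$ is at most $Cb^2\delta^{-\gamma}$ in case (i) and $Cb^2\log J$ in case (ii). From (A5),

$$
\|D_{jk,\zeta}\|^2\le4\delta E\{(\tau_0+\tau_1)^2\}\le
\begin{cases}C\delta^{3+\gamma}&\text{in case (i)},\\ C\delta^3\log J&\text{in case (ii)}.\end{cases} \tag{A7}
$$

Take $J$ to be the least power of two above $C_1n^{1/(3+\gamma)}$ in case (i), or above $C_1(n\log n)^{1/3}$ in case (ii). If $C_1$ is large, every index belongs to $\mathcal I_0$. Lemma 1 and (A6) then give $R_n(P_J)\ge\delta/176$, which proves both worst-case bounds.

For a law that does not depend on $n$, let $P^*$ be the mixture of the laws $P_{2^i}$ $(i\ge2)$ of case (i), with weights proportional to $i^{-2}$. It belongs to $\mathcal P_\alpha$. The proof of (A7) in case (i) used only Properties 2 and 3, so that bound holds under $P^*$. The sets $A_{jk}$ have total $P^*$-probability at least $c(\log J)^{-2}$. Lemma 1 and (A6) complete the proof. □

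*Proof of Theorem* 4. It suffices to verify (A2) for $\tilde k(x,y)=k_\delta(\Psi x,\Psi y)$. Put

$$
\tilde\Delta=\Psi x-\Psi y,\qquad\epsilon=\epsilon_1+(\epsilon_0/\delta)^\beta,\qquad\varrho=8\epsilon_0/\delta.
$$

The function $\Delta'$ is Hölder of order $\beta$ with constant $2L$. For large $n$ we have $2\epsilon_1+2L\varrho^\beta\le C\epsilon<\delta/4$.

On each component of $\{|\Delta'|>\delta/2\}$, both $\Delta$ and $\tilde\Delta$ are monotone, with slope at least $\delta/4$ in absolute value. Each therefore has at most one zero there. Let $t$ be a zero of either function that makes a nonzero contribution to the corresponding kernel. Then $|\Delta'(t)|>\delta-2\epsilon_1$, so $I=[t-\varrho,t+\varrho]\cap[0,1]$ lies in one component.

Over a distance $\varrho$, the function that vanishes at $t$ moves by at least $2\epsilon_0\ge\|\tilde\Delta-\Delta\|_\infty$. At an endpoint $j\in\{0,1\}$ with $|\Delta(j)|>2\epsilon_0$, the two functions have the same sign. The other function therefore has a zero in $I$, unless $I$ contains an endpoint $j$ with $|\Delta(j)|\le2\epsilon_0$.

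The slopes at two zeros matched in this way differ by at most $C\epsilon$. Since $|\omega_\delta'(v)|\le v^{-2}$ almost everywhere and $\omega_\delta\le1/\delta$, it follows that

$$
|\tilde k-k_\delta|\le C\epsilon s_2+\delta^{-1}\sum_{j=0,1}1_{\{|\Delta(j)|\le2\epsilon_0\}}.
$$

By Lemma 2 and the bound on the marginal densities, the row integrals of the right-hand side are at most $C\epsilon\log(2/\delta)+C\epsilon_0/\delta\le C\delta$. Schur's test and Lemma 3 give the first part of (A2).

For the second part, $\epsilon s_2\le Cs_1$, and the endpoint terms have second moment at most $C\epsilon_0/\delta^2\le C$. Thus $\tilde k$ is bounded, and $B$ has the same order as before. □
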